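# Global Asymptotic Stability Under Finite-Dimensional Time-Invariant Adaptive Control: A Threshold at Order Three for Linear Single-Input Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive control is analyzed with output stability notions, because the standard designs do not make the whole closed loop asymptotically stable. We determine whether a better design could do so. We consider controllable single-input linear plants of order $n$, with known input vector and $n$ matched constant parameters of unknown size, under finite-dimensional time-invariant dynamic state feedback. One continuous controller can make the whole closed loop Input-to-State Stable for every parameter value if and only if $n\le2$.

For $n\le2$ we give formulas for the controllers. They are not locally Lipschitz, and they cannot be. The stability estimates depend on the parameters. For $n\ge3$ the obstruction covers every finite controller dimension and also discontinuous controllers, with Filippov solutions. If all solutions approach a bounded set for a single parameter value, then the plant oscillates periodically for another value. The obstruction extends to controllable multi-input plants with arbitrary matched linear uncertainty and at least two more states than independent inputs.

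# Table of Contents

1) Introduction
2) Global Stability Notions for the Adaptive Closed Loop
3) Proving the Existence of Oscillations
4) The Need of Output Stability Properties
5) Proving ISS Without Lipschitz Continuity
6) ISS of the Whole Closed Loop for Orders One and Two

Notes and comments

**Notation.**

∗ $|x|$ is the Euclidean norm, $x'$ is the transpose and $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors. $\bar B_R$ is the closed ball of radius $R$ centered at the origin. $\|\cdot\|_\infty$ is the essential supremum norm.

∗ $K_\infty$ and $KL$ are the usual classes of comparison functions (see [1]).

∗ For odd positive integers $p,q$ we write $s^{p/q}=|s|^{p/q}\operatorname{sgn}(s)$.

∗ The mean value of a $2\pi$-periodic function $f$ is $\langle f\rangle$. Its $m$-th Fourier coefficient is $\langle f(\tau)\exp(-\mathrm im\tau)\rangle$.

∗ $\deg$ is the Brouwer or Leray–Schauder degree with respect to the value $0$ (see [2]).

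∗ A solution of a differential equation is called *entire* if it is defined on all of $\mathbb R$.

## 1) Introduction

Karafyllis and Krstic [1] argue that adaptive control needs its own stability vocabulary. The plant state is an output of the closed loop, and the term "global asymptotic stability" is usually misapplied. They illustrate this with three controllers for the plant $\dot y=\theta y+u+d$:

- The textbook controller regulates $y$ when $d\equiv0$, but it has a line of equilibria and drifts under disturbances.
- The $\sigma$-modification gives practical Input-to-State Stability of the whole closed loop, with a residual that grows with the unknown $\theta$.
- The deadzone design assigns the asymptotic error, but its gain never decreases.

These are facts about particular controllers. They leave open whether some other controller achieves Input-to-State Stability (ISS) of plant and controller together, with no residual, for every $\theta$. Such a controller would have no drift and no offset, and it would converge uniformly on bounded sets of initial conditions.

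We answer this question for controllable single-input linear plants in which all matched coefficients are unknown, constant and without known bound. The controllers are finite-dimensional and time-invariant, as in [1]. The answer depends on the order of the plant.

i) From order three on, the need of output stability notions is a theorem. If a controller regulates the plant for all parameter values, then there is no parameter value at which the closed loop is ultimately bounded or has a locally asymptotically stable equilibrium.

ii) For orders one and two, which include the above scalar plant, ISS of the whole closed loop is achieved by continuous, non-Lipschitz controllers.

The reason for the threshold is that the equilibria of the plant depend on only one of its coefficients. In a plant of order three, two further coefficients are free to set the frequency and the damping of a fast oscillation. The controller averages this oscillation, and a degree argument produces a periodic solution. In a plant of order two, a fast oscillation requires a large value of the very coefficient that determines the equilibria, and a controller can detect this.

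## 2) Global Stability Notions for the Adaptive Closed Loop

Consider the plant

$$\dot x_i=x_{i+1}\quad(i=1,\dots,n-1),\qquad \dot x_n=\theta'x+u+d \tag{1}$$

where $x\in\mathbb R^n$ is measured, $\theta\in\mathbb R^n$ is an unknown constant and $d\in L^\infty(\mathbb R_+)$. Every plant $\dot x=Ax+b(u+\theta'x+d)$ with a known controllable pair $(A,b)$ takes this form after a linear change of $x$ and an affine change of $\theta$.

A *controller* is a system

$$\dot z=g(x,z),\qquad u=\kappa(x,z),\qquad z\in\mathbb R^l \tag{2}$$

where $l\ge0$ is arbitrary and $g,\kappa$ are measurable, locally bounded and independent of $\theta$. The closed-loop state is $X=(x,z)$.

Solutions are understood in the sense of Filippov. For continuous controllers they are the usual solutions. Uniqueness is not assumed: each property below is required of all maximal solutions and includes their existence for all $t\ge0$. For a fixed $\theta$ and $d\equiv0$, we follow [1] and call the closed loop

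i) *Globally Output Attractive (GOA)* if $x(t)\to0$ as $t\to+\infty$;

ii) *practically Globally Attractive (p-GA)*, with asymptotic residual constant $\tilde\alpha\geq 0$, if $\limsup_{t\to+\infty}|X(t)|\le\tilde\alpha$;

iii) *practically Uniformly Globally Asymptotically Stable (p-UGAS)*, with residual constant $\alpha\ge0$, if $|X(t)|\le\beta(|X(0)|,t)+\alpha$ for some $\beta\in KL$. When $\alpha=0$ the closed loop is *UGAS*.

The closed loop with a continuous controller is *ISS* if there are $\beta\in KL$ and $\gamma\in K_\infty$ such that

$$|X(t)|\le\beta(|X(0)|,t)+\gamma(\|d\|_\infty),\quad\text{for all }t\ge0\text{ and }d\in L^\infty(\mathbb R_+). \tag{3}$$

The functions $\beta,\gamma$ may depend on $\theta$. Nothing is gained by letting a globally attracting equilibrium $(0,z^*)$ depend on $\theta$, because an equilibrium with $x=0$ is an equilibrium for every $\theta$.

**Theorem 1 (The threshold):** *For the plant (1) and controllers of the form (2), the following statements are equivalent.*

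**(i)** $n\le2$.

**(ii)** *Some continuous controller makes the closed loop ISS for every $\theta\in\mathbb R^n$.*

**(iii)** *Some controller makes the closed loop UGAS for every $\theta\in\mathbb R^n$.*

**(iv)** *Some controller makes the closed loop p-GA for every $\theta\in\mathbb R^n$, with an asymptotic residual constant independent of $\theta$.*

**(v)** *Some controller makes the closed loop GOA for every $\theta\in\mathbb R^n$ and p-GA for at least one $\theta$.*

**Discussion of Theorem 1:** It is immediate that (ii) implies (iii), and that (iii) implies both (iv) and (v). Theorem 3 below shows that each of (iv), (v) implies (i). Theorems 4 and 5 show that (i) implies (ii). These three results therefore prove Theorem 1.

Statement (v) asks only that the controller regulate every plant and that, for one plant, it bring all initial conditions toward one bounded set. For $n\ge3$ even this is impossible.

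## 3) Proving the Existence of Oscillations

Let $F:\mathbb R^N\to\mathbb R^N$ be measurable and locally bounded. The Filippov solutions of

$$\dot X=F(X) \tag{4}$$

are the locally absolutely continuous solutions of $\dot X\in\mathcal F(X)$. Here $\mathcal F(X)$ is the intersection of the sets $\overline{\mathrm{co}}\,F((X+\bar B_\delta)\setminus S)$ over all $\delta>0$ and all null sets $S$. An equilibrium is a point with $0\in\mathcal F(X)$. We use the following standard facts (see Chapter 2 of [3]).

**(F1)** $\mathcal F$ is upper semicontinuous with non-empty compact convex values, and $F(X)\in\mathcal F(X)$ a.e. If all maximal solutions that start in a compact set exist on $[0,T]$, then they form a compact subset of $C^0([0,T];\mathbb R^N)$.

**(F2)** Let absolutely continuous functions $X_j$ converge uniformly on a compact interval. If the distance from $\dot X_j(t)$ to $\overline{\mathrm{co}}\,\mathcal F(X_j(t)+\bar B_{\delta_j})$ is a.e. at most $\delta_j$, where $\delta_j\to0$, then the limit is a solution of (4).

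Let $F^j$ be the convolution of $F$ with a smooth even probability density supported in $\bar B_{1/j}$. Then $F^j$ is smooth and $F^j(X)\in\overline{\mathrm{co}}\,\mathcal F(X+\bar B_{1/j})$. Components of $F$ that are linear functions are unchanged by the convolution.

A closed ball $\mathcal B$ with center $X^*$ and radius $R>0$ is called *contracted* if the solutions starting in $\mathcal B$ exist for all $t\ge0$ and there is $T>0$ such that all of them satisfy $|X(t)-X^*|\le R/2$ for $t\ge T$.

**Lemma 1:** **(a)** *If (4) is p-GA, then $\bar B_R$ is contracted for all large $R$. If $X^*$ is a locally asymptotically stable equilibrium, then all small balls centered at $X^*$ are contracted.*

**(b)** *If $\mathcal B$ is contracted, then $\deg(F^j,\operatorname{int}\mathcal B)=(-1)^N$ for all large $j$. Moreover, (4) has an equilibrium in $\mathcal B$ and none on $\partial\mathcal B$.*

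**Proof:** (a) Suppose that every solution starting in a compact set exists for all $t\geq 0$ and meets a given open set. Then all of them meet it within a common time. Otherwise (F1) and a diagonal argument would give a solution that never meets it. Together with Lyapunov stability, this proves the second assertion.

If (4) is p-GA, let $T_R$ be a common time within which the solutions from $\bar B_R$ meet $\{|X|<\tilde\alpha+1\}$. Put $r=\tilde\alpha+2$. By (F1), the solutions from $\bar B_r$ are bounded on $[0,T_r]$ by some $R_0$. An excursion outside $\bar B_r$ lasts at most $T_r$, so these solutions never leave $\bar B_{R_0}$. Hence $\bar B_R$ is contracted for $R\ge2R_0$.

(b) By (F1), the solutions from $\mathcal B$ are bounded on $[0,2T]$ by some $M_0$. For large $j$, every solution of $\dot X=F^j(X)$ from $\mathcal B$ satisfies $|X(t)|<M_0+1$ on $[0,2T]$ and $|X(t)-X^*|<3R/4$ on $[T,2T]$. Otherwise the Arzelà–Ascoli theorem and (F2) would give a solution of (4) that violates one of these inequalities. By iteration, the second inequality holds for all $t\ge T$.

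Thus the flow $\phi_t$ of $F^j$ has no stationary or periodic point on $\partial\mathcal B$. The fields $(\phi_t(X)-X)/t$, $0<t\le T$, extended by $F^j$ at $t=0$, form a homotopy without zeros on $\partial\mathcal B$. At $t=T$ the field points strictly inward, so the degree is $(-1)^N$.

Consequently $F^j$ has a zero in $\mathcal B$. By upper semicontinuity and convexity, a limit point of these zeros is an equilibrium of (4). An equilibrium on $\partial\mathcal B$ would be a constant solution, which the definition of a contracted ball excludes. ◁

We next perturb (4) by a linear term that depends on two real numbers $p,q$:

$$\dot X=F(X)+\Gamma_{p,q}X. \tag{5}$$

We consider two structures.

**(I)** $F_1(X)=X_2$, $F_2(X)=X_3$ and $\Gamma_{p,q}X=(pX_2+qX_3)\mathbf e_3$.

**(II)** $F_1(X)=X_3$, $F_2(X)=X_4$ and $\Gamma_{p,q}X=(qX_3-pX_4)\mathbf e_3+(pX_3+qX_4)\mathbf e_4$.

In both cases every equilibrium of (4) is an equilibrium of (5).

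**Theorem 2 (Oscillations forced by contraction):** *Suppose that (I) or (II) holds and that (4) has a contracted ball $\mathcal B$ with center $X^*$ and radius $R$. Then there are $p,q\in\mathbb R$ for which (5) has a periodic solution with $(X_1,X_2)$ non-constant and*

$$\max_t|X(t)-X^*|\ge R. \tag{6}$$

**Proof:** Let $E$ be the Banach space of continuous $2\pi$-periodic functions $Y:\mathbb R\to\mathbb R^N$ with $\langle Y\rangle=0$. We look for solutions $X(t)=\bar X+Y(\omega t)$ with $\bar X\in\mathcal B$ and $Y\in E$. At first we replace $F$ by $F^j$.

*Step 1: Constants independent of $j$.* There are $a_0\in(0,R]$ and $j_0$ such that

$$\langle F^j(\bar X+Y)\rangle\ne0,\quad\text{for }j\ge j_0,\ \bar X\in\partial\mathcal B,\ \|Y\|_\infty\le2a_0. \tag{7}$$

Otherwise there would be zeros along a sequence with $j\to\infty$ and $\|Y\|_\infty\to0$. Upper semicontinuity and convexity would then give an equilibrium on $\partial\mathcal B$, contrary to Lemma 1.

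Let $M$ bound all the functions $|F^j|$ on $X^*+\bar B_{5R}$, and let $\omega\ge\max(1,2M/a_0)$.

*Step 2: An operator equation.* For $a\in[a_0,2R]$, $\bar X\in\mathcal B$ and $\|Y\|_\infty\le4R$, put $f=F^j(\bar X+Y)$. We define numbers $p,q$ and a function $W=\mathcal T_a(\bar X,Y)\in E$. The $m$-th Fourier coefficients of the components $f_r,W_r$ are denoted by $f_{r,m},W_{r,m}$.

In case (I), set

$$p=-\omega^2+\omega\operatorname{Im}(2f_{3,1}/a),\qquad q=-\operatorname{Re}(2f_{3,1}/a),\qquad P_m=\mathrm im\omega+\frac{\mathrm ip}{m\omega}-q\quad(m\neq0).$$

Then $P_1a/2=f_{3,1}$, $|p|\le2\omega^2$ and $|q|\le\omega$. It follows that $|P_m|\ge|m|\omega/2$ for $|m|\ge2$. Define

$$W_{3,\pm1}=a/2,\qquad W_{3,m}=f_{3,m}/P_m\quad(|m|\ge2).$$

The function $W_3$ is real because $P_{-m}=\overline{P_m}$. The other components are the functions of zero mean that satisfy

$$\omega\frac{dW_2}{d\tau}=W_3,\qquad\omega\frac{dW_1}{d\tau}=W_2,\qquad\omega\frac{dW_r}{d\tau}=f_r-\langle f_r\rangle\quad(r\ge4).$$

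In case (II), let $c_m$ be the Fourier coefficients of $f_3+\mathrm if_4$, and set $q+\mathrm ip=\mathrm i\omega-c_1/a$. The numbers $P_m=\mathrm im\omega-q-\mathrm ip$ satisfy $P_1a=c_1$ and

$$|P_m|\ge(|m-1|-1/2)\omega\ge|m|\omega/4,\quad\text{for }m\ne0,1.$$

Let $W_3+\mathrm iW_4$ have Fourier coefficient $a$ for $m=1$ and $c_m/P_m$ for $m\ne0,1$. Let $W_1$, $W_2$ and $W_r$ $(r\ge5)$ be the zero-mean primitives of $W_3/\omega$, $W_4/\omega$ and $(f_r-\langle f_r\rangle)/\omega$.

Put $\chi(\tau)=\cos\tau\,\mathbf e_3$ in case (I) and $\chi(\tau)=\cos\tau\,\mathbf e_3+\sin\tau\,\mathbf e_4$ in case (II). By Parseval's identity, the derivative of $W-a\chi$ has $L^2$ norm at most $C/\omega$, where $C$ depends only on $M$ and $R$. We fix $\omega$, independently of $j$, so large that

$$\|\mathcal T_a(\bar X,Y)\|_\infty\le a+a_0\le3R. \tag{8}$$

The same derivative bound shows that $\mathcal T$ has relatively compact range in $E$. Every Fourier coefficient of $W$ depends continuously on $(a,\bar X,Y)$, so $\mathcal T$ is also continuous.

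Suppose now that

$$\langle F^j(\bar X+Y)\rangle=0,\qquad Y=\mathcal T_a(\bar X,Y). \tag{9}$$

The first two components of the first equation give $\bar X_2=\bar X_3=0$ in case (I) and $\bar X_3=\bar X_4=0$ in case (II). Hence $\Gamma_{p,q}\bar X=0$, and both sides of

$$\omega\frac{dY}{d\tau}=F^j(\bar X+Y)+\Gamma_{p,q}(\bar X+Y)$$

have zero mean. Their other Fourier coefficients agree by construction. Therefore $\bar X+Y(\omega t)$ is a periodic solution of $\dot X=F^j(X)+\Gamma_{p,q}X$.

*Step 3: Continuation.* On the closure of $\Omega=\operatorname{int}\mathcal B\times\{Y\in E:\|Y\|_\infty<4R\}$, consider the compact perturbations of the identity

$$\Psi_{\lambda,a}(\bar X,Y)=\big(\langle F^j(\bar X+Y)\rangle,\ Y-\lambda\mathcal T_a(\bar X,Y)\big),\qquad\lambda\in[0,1].$$

By the reduction property of the degree and Lemma 1, $\deg(\Psi_{0,a_0},\Omega)=(-1)^N$ for large $j$. By (8), every zero of $\Psi_{\lambda,a_0}$ has $\|Y\|_\infty\le2a_0$. By (7), such a zero does not lie on $\partial\Omega$. Thus $\deg(\Psi_{1,a_0},\Omega)\ne0$.

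Now increase $a$ from $a_0$ to $2R$. If a zero of $\Psi_{1,a}$ appears on $\partial\Omega$, then (8) forces $\bar X\in\partial\mathcal B$. Since $\bar X$ is the mean of the solution, (6) holds.

If no such zero appears, then (9) has a solution with $a=2R$. The first Fourier coefficient of $X_3$, respectively of $X_3+\mathrm iX_4$, is then at least $R$. Again (6) holds.

*Step 4: The limit $j\to\infty$.* The solutions just found have the common period $2\pi/\omega$. They are uniformly bounded and uniformly Lipschitz, and their parameters $p,q$ are bounded. Along a subsequence, both the solutions and the parameters converge. By (F2), the limit is a periodic solution of (5), and it satisfies (6). The Fourier coefficient prescribed in Step 2 remains at least $a_0/2$, so $(X_1,X_2)$ is non-constant. ◁

**Discussion of Theorem 2:** Only two components of $F$ are specified. The others may contain nonlinearities, additional plant dynamics, observers, signal generators or relays.

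## 4) The Need of Output Stability Properties

We state the obstruction for the plant

$$\dot x=Ax+B(u+\Theta x),\qquad x\in\mathbb R^n \tag{10}$$

which may have several inputs. The unknown constant matrix $\Theta$ is arbitrary. For a single input, the condition $n-\operatorname{rank}B\ge2$ below reads $n\ge3$.

**Theorem 3 (Ultimate boundedness excludes universal regulation):** *Let $(A,B)$ be controllable with $n-\operatorname{rank}B\ge2$. Consider (10) with any controller (2), and fix a parameter value $\Theta^*$.*

**(a)** *Suppose that the closed loop at $\Theta^*$ is p-GA or has a locally asymptotically stable equilibrium. Then, for some $\Theta$, the closed loop has a periodic solution with $x$ non-constant. In particular, it is not GOA for this $\Theta$.*

**(b)** *Suppose that the closed loop at $\Theta^*$ is p-GA. Then, for every $R>0$, there is $\Theta$ for which the closed loop has an equilibrium and a periodic solution that reaches distance at least $R$ from this equilibrium.*

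**Proof:** In the controller canonical form, (10) consists of $\operatorname{rank}B$ chains of integrators. By changing $\Theta$ we can add arbitrary linear functions of $x$ to the last equations of the chains. Let $F$ be the closed-loop field at $\Theta^*$.

Since $n-\operatorname{rank}B\ge2$, either one chain has length at least three or two chains have length at least two. In the first case, the last three states of that chain give structure (I). In the second case, the last two states of each of the two chains give structure (II). In both cases (5) is the closed loop at another parameter value.

Part (a) now follows from Lemma 1 and Theorem 2. For (b), Lemma 1 provides an equilibrium of (4), which is an equilibrium of (5) for all $p,q$. Apply Theorem 2 to arbitrarily large balls. ◁

**Remark:** By (b), the asymptotic residual constant for the whole state is at least $R/2$ for some $\Theta$. This remains true after a parameter-dependent translation of the state, such as the use of $\hat\theta-\theta$ in place of $\hat\theta$.

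**Example 1:** Let $n=3$ and $d\equiv0$. Let $u=-c'x$ stabilize the triple integrator, with strict Lyapunov function $x'Px$. Consider

$$u=-c'x-\hat\theta'x,\qquad\frac{d\hat\theta}{dt}=(\mathbf e_3'Px)x-\sigma(x,\hat\theta)\hat\theta.$$

For $\sigma\equiv0$ the closed loop is GOA for all $\theta$. It is not p-GA, because every point $(0,\hat\theta)$ is an equilibrium.

Theorem 3 shows that any measurable, locally bounded leakage $\sigma$ that achieves p-GA at one value of $\theta$ destroys GOA at another. Finitely many additional controller states cannot repair this. ◁

Locally Lipschitz controllers face an elementary obstruction at every order. It explains the fractional powers in Section 6.

**Proposition 1 (Locally Lipschitz controllers):** *Consider (1) with $n\ge1$, $d\equiv0$ and a locally Lipschitz controller. Fix $\theta_1,\dots,\theta_{n-1}$ and $R>0$. For all large $\theta_n$, the closed loop is not p-UGAS with residual constant $R$.*

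**Proof:** Let $L>0$ be a Lipschitz constant on $\bar B_{7R}$ of the closed-loop field with $\theta_n=0$. Take $\theta_n>4L$ and suppose that the closed loop is p-UGAS with residual constant $R$. By Lemma 1 it has an equilibrium $X^*$, and necessarily $|X^*|\le R$.

Write $X-X^*=(p,q)$, where $p=x_n-x_n^*$ and $q$ collects the other components. Where $|q|\le p\le3R$ and $p>0$, we have

$$\dot p\ge(\theta_n-2L)p>2Lp\ge|\dot q|.$$

Hence the solution with $q(0)=0$ and small $p(0)>0$ stays in this set until $p=3R$. At that moment $|x|\ge2R$. By continuous dependence, this moment tends to $+\infty$ as $p(0)\to0$. This contradicts the p-UGAS estimate. ◁

## 5) Proving ISS Without Lipschitz Continuity

Consider the system

$$\dot X=F(X)+bd \tag{11}$$

where $F$ is continuous, $F(0)=0$ and $b\in\mathbb R^N$.

**Lemma 2 (ISS from entire solutions):** *System (11) is ISS if the following conditions hold.*

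**(A)** *For all $R,D\ge0$, the forward solutions with $|X(0)|\le R$ and $\|d\|_\infty\le D$ have a common bound.*

**(B)** *For every $D\ge0$, the bounded entire solutions with $\|d\|_\infty\le D$ have a common bound.*

**(C)** *For $d\equiv0$, the only bounded entire solution is $X\equiv0$.*

**Proof:** Consider a uniformly bounded sequence of solutions with $\|d_j\|_\infty\le D_j\to D$. By the Arzelà–Ascoli theorem and weak-$*$ compactness of the inputs, a subsequence converges locally uniformly to a solution with $\|d\|_\infty\le D$. We use this fact three times.

First, let $\gamma_0(D)$ be the least bound in (B). Compactness and (C) give $\gamma_0(D)\to0$ as $D\to0$.

Second, define

$$m(R,D,t)=\sup\{|X(\tau)|:\tau\ge t,\ |X(0)|\le R,\ \|d\|_\infty\le D\},$$

which is finite by (A). We claim that $m(R,R,0)\to0$ as $R\to0$. Otherwise there are solutions with $X_j(0)\to0$, $\|d_j\|_\infty\to0$ and $|X_j(t_j)|\ge c>0$. A subsequence of $X_j(t_j+\cdot)$ converges to a non-zero bounded solution with $d\equiv0$. This solution is either entire, or starts at the origin and can be extended backward by zero. Both cases contradict (C).

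We may therefore choose $\gamma\in K_\infty$ with $\gamma(D)\ge\max(\gamma_0(D),m(D,D,0))$. Put

$$\beta_0(R,t)=\sup_{D\ge0}\max\big(0,\,m(R,D,t)-\gamma(D)\big).$$

Only values $D\le R$ contribute, so $\beta_0(R,t)\le m(R,R,0)$. The function $\beta_0$ is non-decreasing in $R$ and non-increasing in $t$.

Third, $\beta_0(R,t)\to0$ as $t\to+\infty$. Otherwise time shifts would converge to a bounded entire solution with $\|d\|_\infty\le D$ and $|X(0)|>\gamma(D)\ge\gamma_0(D)$, for some $D\le R$.

A function with these properties is bounded above by some $\beta\in KL$. This gives (3). ◁

To verify (B) we use a simple observation. If a bounded function $U$ on $\mathbb R$ decreases at a rate bounded away from zero whenever $U>r$, then $U\le r$ everywhere. Otherwise $U$ would be unbounded in backward time.

## 6) ISS of the Whole Closed Loop for Orders One and Two

A fractional power of $x$ dominates the term $\theta x$ near zero, and a high power dominates it near infinity. The difficulty lies in between. For example, when $n=1$ the feedback $u=-x^{1/3}-x^3$ leaves an equilibrium wherever $\theta=|x|^{-2/3}+x^2$.

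The controllers below cover this range with an integrator $\nu$. Its state becomes large when $\theta$ is large and the plant fails to settle, and it is used to raise the gain.

**Theorem 4 (Order one):** *For $n=1$, the following continuous controller with states $\xi,\nu$ makes the closed loop ISS for every $\theta\in\mathbb R$:*

$$\begin{aligned}
&u=\nu+v,\qquad\dot\xi=w,\qquad\dot\nu=v,\\
&w=x-\xi,\qquad s=w+\xi^3,\\
&v=-\xi^2(2w+\nu)-s^{1/3}-(w-\nu)^2s-s^3.
\end{aligned} \tag{12}$$

**Proof:** Put $\varepsilon=w-\theta\xi-\nu$. The variables $(\xi,s,\varepsilon)$ are global coordinates that vanish at the origin. Direct computation gives

$$\begin{aligned}
\dot\varepsilon&=-\varepsilon+d,\qquad\dot\xi=s-\xi^3,\\
\dot s&=\big(\theta-(\theta\xi+\varepsilon)^2-s^2\big)s-s^{1/3}+(\xi^2-1)\varepsilon+d.
\end{aligned} \tag{13}$$

We have $|\varepsilon|\le\max(|\varepsilon(0)|,\|d\|_\infty)$ along forward solutions and $|\varepsilon|\le\|d\|_\infty$ along bounded entire solutions.

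Let $U=\max(|\xi|,2|s|^{1/3})$. If $U=|\xi|>0$, then $\frac{d}{dt}|\xi|\le-7U^3/8$. If $U=2|s|^{1/3}>0$, then

$$\frac{d}{dt}|s|\le|\theta|U^3/8-U^9/512+(U^2+1)|\varepsilon|+|d|.$$

Thus $\dot U\le-1$ a.e. above a level that depends only on $\theta$ and on bounds for $\varepsilon$ and $d$. Conditions (A) and (B) follow.

For (C), take a bounded entire solution with $d\equiv0$. Then $\varepsilon\equiv0$, and for $s\ne0$ we have

$$\dot s=\big(\theta-\theta^2\xi^2-s^2-|s|^{-2/3}\big)s. \tag{14}$$

There is $s_0>0$ such that $\frac d{dt}|s|\le-|s|$ for $0<|s|\le s_0$. Hence, if $s\not\equiv0$, then $|s|\ge s_0$ for all sufficiently negative times. By symmetry we may assume that $s\ge s_0$ there.

The backward limit set is then a non-empty compact invariant subset of $\{s\ge s_0\}$, where the field is smooth. At a point of this set where $\xi$ is minimal, we have $s=\xi^3$ and $\dot s=\ddot\xi\ge0$. However, (14) and the inequality $\theta^2\xi^2+\xi^{-2}\ge2|\theta|$ give $\dot s<0$.

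Therefore $s\equiv0$. The only bounded entire solution of $\dot\xi=-\xi^3$ is zero, so (C) holds and Lemma 2 applies. ◁

For $n=2$ we use four controller states $\xi_0,\zeta,\nu,\rho$ and the following functions of the measured variables:

$$\begin{aligned}
&\xi_1=x_1-\xi_0,\qquad\xi_2=x_2-\xi_1,\qquad Z=(\zeta,\xi_0,\xi_1,\xi_2,\nu),\\
&\eta=\xi_0-\zeta,\qquad w=\xi_1+\xi_0^5+\eta^5,\\
&s=\xi_2+5\xi_0^4\xi_1+5\eta^4(\xi_1+\xi_0^5)+w^{9/5}.
\end{aligned} \tag{15}$$

**Theorem 5 (Order two):** *Let $n=2$ and $\mu=10^{-6}$. There is an absolute constant $k_0$ such that, for every $k\ge k_0$, the following continuous controller makes the closed loop ISS for every $\theta\in\mathbb R^2$:*

$$\begin{aligned}
&u=\nu+v,\qquad v=-(k+|\rho|)\big(s^{1/9}+s^{13/9}\big),\\
&\dot\xi_0=\xi_1,\qquad\dot\nu=v,\qquad\dot\zeta=\mu|\xi_1|-\xi_0^5,\qquad\dot\rho=-\rho^{1/3}+|Z|^{32}.
\end{aligned} \tag{16}$$

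**Proof:** Put $\varepsilon=\xi_2-\theta_1\xi_0-\theta_2\xi_1-\nu$. The variables $(\zeta,\xi_0,\xi_1,\xi_2,\varepsilon,\rho)$ are linear coordinates for the closed loop, and

$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=\theta_1\xi_1+\theta_2\xi_2+v+d-\varepsilon,\qquad\dot\varepsilon=-\varepsilon+d. \tag{17}$$

Define

$$\Lambda=\max\big(1,|\theta_1|,|\theta_2|^{1/2}\big),\qquad\lambda=\Lambda^{-1/4}.$$

Throughout the proof, $c,c_1,C,C_0,K$ are positive absolute constants. They do not depend on $k$, on $\theta$ or on the solution. The constants $c,C$ may change from line to line.

*Step 1: A Lyapunov-like function.* Assign the weights $1,1,5,9$ to $\zeta,\xi_0,\xi_1,\xi_2$. The function

$$U=\max\big(|\zeta|/2,\ |\eta|,\ 2|w|^{1/5},\ 4|s|^{1/9}\big)$$

is continuous, positive definite and homogeneous of degree one in these four variables. Hence

$$cU\le|\zeta|+|\xi_0|+|\xi_1|^{1/5}+|\xi_2|^{1/9}\le CU. \tag{18}$$

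More explicitly, $|\xi_0|\le3U$ and $|\xi_1|\le245U^5$. From (15) and (16) we obtain

$$\dot\zeta=-(\zeta+\eta)^5+\mu|\xi_1|,\qquad\dot\eta=-\eta^5+w-\mu|\xi_1|,\qquad\dot w=-w^{9/5}+s-5\mu\eta^4|\xi_1|.$$

Where $U>0$, the function $t\mapsto U(t)$ is locally absolutely continuous. Its derivative equals a.e. the derivative of a term that attains the maximum. When the first, second or third term attains it, we have respectively

$$\begin{aligned}
\tfrac d{dt}|\zeta|&\le-(1-245\mu)U^5,\\
\tfrac d{dt}|\eta|&\le-(1-2^{-5}-245\mu)U^5,\\
\tfrac d{dt}|w|&\le-(2^{-9}-4^{-9}-1225\mu)U^9.
\end{aligned}$$

All three parentheses are positive.

The function $s-\xi_2$ is $C^1$ and homogeneous of degree $9$ in $(\zeta,\xi_0,\xi_1)$. Its time derivative is a continuous function of $(\zeta,\xi_0,\xi_1,\xi_2)$, homogeneous of degree $13$. Thus, when the fourth term attains the maximum, (17) gives

$$\tfrac d{dt}|s|\le C_0\big(\Lambda U^5+\Lambda^2U^9+U^{13}\big)+|d-\varepsilon|-4^{-13}(k+|\rho|)(U+U^{13}). \tag{19}$$

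Set $K=4^{13}(3C_0+1)$ and let $k\ge K$. The right-hand side of (19) is at most $-U^{13}$ in each of the following situations:

(a) $U\ge\max(\Lambda,|d-\varepsilon|)$;

(b) $d=\varepsilon=0$ and $0<U\le\lambda$;

(c) $d=\varepsilon=0$, $U>0$ and $k+|\rho|\ge K\Lambda^2$.

Indeed, the first parenthesis in (19) is then bounded by $3U^{13}$, by $3U$ and by $3\Lambda^2(U+U^{13})$, respectively. In each of these situations we therefore have a.e.

$$\dot U\le-c_1U^5,\qquad\text{that is,}\qquad\tfrac d{dt}U^{-4}\ge4c_1. \tag{20}$$

*Step 2: Conditions (A) and (B).* Let $\|d\|_\infty\le D$. Along forward solutions, (16), (17) and situation (a) give

$$\begin{aligned}
|\varepsilon|&\le\max(|\varepsilon(0)|,D),\\
U&\le\max(U(0),\Lambda,D+\|\varepsilon\|_\infty),\\
|\rho|&\le\max(|\rho(0)|,\|Z\|_\infty^{96}).
\end{aligned}$$

For fixed $\theta$, bounds on $U$ and $\varepsilon$ give a bound on $Z$. This proves (A). Along bounded entire solutions the same estimates hold with the initial values omitted. This proves (B).

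*Step 3: Reduction of (C).* Take a bounded entire solution with $d\equiv0$. Then $\varepsilon\equiv0$. Also $\rho\ge0$, because a negative $\rho$ would be unbounded in backward time. If $U\equiv0$, then $Z\equiv0$ and hence $\rho\equiv0$.

Suppose that $U(t_0)>0$ for some $t_0$. By situation (b), $U$ is non-increasing once it is below $\lambda$. If $U<\lambda$ at arbitrarily negative times, then $0<U<\lambda$ on $(-\infty,t_0]$. By (20), $U^{-4}$ would become negative in backward time. Therefore $U\ge\lambda$ for all sufficiently negative times.

A limit of time shifts gives a bounded entire solution with

$$d\equiv\varepsilon\equiv0,\qquad\rho\ge0,\qquad U\ge\lambda\quad\text{on }\mathbb R. \tag{21}$$

It remains to exclude such a solution when $k$ is large.

*Step 4: The gain stays small.* By (21) we have $0<U^{-4}\le\Lambda$. By (20), situation (c) can hold only on intervals of length at most $\Lambda/(4c_1)$. In particular,

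$$k<K\Lambda^2. \tag{22}$$

By choosing $k_0$ large, we may therefore assume that $\Lambda$ exceeds any given absolute constant.

Since $\dot\rho\ge-\rho^{1/3}$, a descent of $\rho$ from $2K\Lambda^2$ to $K\Lambda^2$ takes time at least $\Lambda^{4/3}/2$. For large $\Lambda$ this exceeds $\Lambda/(4c_1)$. Consequently,

$$0\le\rho<2K\Lambda^2\quad\text{on }\mathbb R. \tag{23}$$

*Step 5: A bound for the measured variables.* Let $R=\max(1,\|Z\|_\infty)$. Equations (15)–(17) and the bounds (22), (23) give $|\dot Z|\le C\Lambda^2R^{13}$.

If $R>1$, there is thus an interval of length $c\Lambda^{-2}R^{-12}\le1$ on which $|Z|\ge R/2$. Integrating the equation for $\rho$ over this interval and using (23), we get $c\Lambda^{-2}R^{20}\le C\Lambda^2$. In all cases,

$$R\le C\Lambda^{1/5}. \tag{24}$$

*Step 6: A long interval on which the plant barely moves.* We show that there is a closed interval $I$ of length $2\Lambda$ on which

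$$|\xi_0|\le C\Lambda^{-4/15},\qquad|\xi_1|\le C\Lambda^{-7/5}. \tag{25}$$

The identity $\varepsilon\equiv0$ reads $\theta_2\dot\xi_0+\theta_1\xi_0=\xi_2-\nu$. Its right-hand side is bounded by $2R$. Since $\xi_0$ is bounded on $\mathbb R$, it follows that

$$|\theta_1|\,\|\xi_0\|_\infty\le2R,\qquad|\theta_2|\,\|\xi_1\|_\infty\le4R. \tag{26}$$

The first bound is immediate when $\theta_1\theta_2=0$. Otherwise it follows by variation of constants, in forward or backward time. The second bound follows from the first.

*Case 1: $\Lambda=|\theta_1|$.* Then $|\xi_0|\le m:=2R/\Lambda$. The equation for $\zeta$ gives

$$\mu\int_0^{2\Lambda J}|\xi_1|\,dt\le2R+2\Lambda Jm^5,\quad\text{for all integers }J\ge1.$$

Taking $J$ large, we find an interval $I$ of length $2\Lambda$ with $\mu\int_I|\xi_1|\,dt\le4\Lambda m^5$.

Let $h=\max_I|\xi_1|$. Since $|\dot\xi_1|\le R$ and $h/R\le1\le\Lambda$, we have $\int_I|\xi_1|\,dt\ge h^2/(2R)$. Hence $h\le CR^3\Lambda^{-2}$. Together with (24), this gives (25).

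*Case 2: $\Lambda^2=|\theta_2|$.* Then $|\xi_1|\le h:=4R\Lambda^{-2}\le C\Lambda^{-9/5}$ on $\mathbb R$. Let $m=\|\xi_0\|_\infty$. If $(m/2)^5\le2h$, then $m\le C\Lambda^{-9/25}$.

Otherwise, there is an interval of length $m/(4h)$ on which $\xi_0$ has constant sign and $|\xi_0|\ge m/2$. On this interval $\dot\zeta$ has constant sign and $|\dot\zeta|\ge m^5/64$. Since $|\zeta|\le R$, we obtain $m^6\le512Rh\le C\Lambda^{-8/5}$. In both events (25) holds on all of $\mathbb R$.

*Step 7: The contradiction.* We write $o(\lambda^r)$ for a quantity whose absolute value, divided by $\lambda^r$, is bounded by a function of $\Lambda$ alone that tends to zero as $\Lambda\to+\infty$.

Shift time so that $I=[-\Lambda,\Lambda]$. Let $\delta=C\Lambda^{-7/5}$ be the second bound in (25). Recall that $\Lambda=\lambda^{-4}$. On $I$ we have

$$\xi_0=o(\lambda),\qquad|\xi_1|\le\delta=o(\lambda^5),\qquad\zeta(t)-\zeta(0)=o(\lambda). \tag{27}$$

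The last relation follows by integrating the equation for $\zeta$.

Choose $\sigma\in\{-1,1\}$ with $\sigma\zeta(0)\ge0$. The $C^2$ function $\sigma\xi_1(t)-3\delta t^2/\Lambda^2$ is at least $-\delta$ at $t=0$ and at most $-2\delta$ at $t=\pm\Lambda$. It therefore attains its maximum over $I$ at an interior time $t_*$. At this time,

$$|\xi_2|\le6\delta/\Lambda=o(\lambda^9),\qquad\sigma\dot\xi_2\le6\delta/\Lambda^2=o(\lambda^{13}). \tag{28}$$

Since $|\theta_1|\le\lambda^{-4}$ and $|\theta_2|\le\lambda^{-8}$, equation (17) yields

$$\sigma v(t_*)\le o(\lambda). \tag{29}$$

On the other hand, $U(t_*)\ge\lambda$. By (18), (27) and (28), this forces $|\zeta(t_*)|\ge c\lambda$ for large $\Lambda$. By the last relation in (27), $\zeta(t_*)$ has sign $\sigma$.

The function $s$ is continuous and homogeneous of degree $9$, and it equals $-\sigma$ at $(\zeta,\xi_0,\xi_1,\xi_2)=(\sigma,0,0,0)$. Hence

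$$s(t_*)=|\zeta(t_*)|^9\,(-\sigma+o(1)).$$

By (16), $\sigma v(t_*)\ge|s(t_*)|^{1/9}\ge c\lambda$. This contradicts (29) for large $\Lambda$.

By (22), no solution satisfying (21) exists once $k$ exceeds an absolute constant. Thus (C) holds, and Lemma 2 gives ISS. ◁

**Discussion of Theorem 5:** The rectifying term $\mu|\xi_1|$ is what defeats a fast oscillation. An oscillation makes $\zeta$ drift unless a bias in $\xi_0$ compensates for it. When $|\theta_1|$ is large, such a bias needs a large $\nu$, which raises the gain $\rho$.

A controller that contains a pure integrator $\dot\zeta=x_1$ cannot succeed. The variables $(\zeta,x_1,x_2)$ would then have structure (I), and Theorem 2 would apply.

**Notes and comments**

- The stability notions and the motivating comparison come from [1]. Leakage is due to Ioannou and Kokotović [4]. Its switching version [5] recovers exact regulation when a parameter bound is known. Bursting of particular adaptive algorithms was studied in [6, 7]. Theorem 3 is not tied to an algorithm.

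- The closest positive results without a parameter bound concern output stability. They include the deadzone designs [8, 9] and their recent extension [10], the $KL$ estimates of [11], and the conditions for uniformity in [12]. For the scalar plant, the delay controller of [13] gives practical Input-to-Output Stability with assignable gain and residual. We know of no earlier finite-dimensional time-invariant controller that achieves (3) for all $\theta$.

- Other necessary conditions in adaptive control appear in [14, 15]. Simultaneous stabilization by nonlinear feedback is studied in [16]. The index of a stable or dissipative field, used in Lemma 1, is classical [17]. It underlies Brockett's condition [18] and its Filippov version [19]. Those conditions are satisfied by each of the plants (1). The use of degree theory to turn harmonic balance into exact periodic solutions follows [20, 21]. The new step in Theorem 2 is to let two plant parameters that do not affect the equilibria absorb the resonant harmonic.

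- Lemma 2 is a compactness variant of the characterizations of ISS in [22]. The controllers use known ingredients: filtered regression equations and nonlinear damping [23], nonlinear proportional-integral action [24], and domination by low and high powers [25].

- Theorems 4 and 5 require constant parameters, a known input coefficient and measurement of the plant state. They establish what is achievable, and their constants have not been tuned for implementation. The ISS gain is not assigned independently of $\theta$.

- Time-varying, hybrid and infinite-dimensional controllers lie outside Theorem 3. Multi-input plants with $n-\operatorname{rank}B\le1$ are not classified here.
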